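# Proximal load balancing under data locality: logarithmic excess cost with unknown loads, general service times and delayed feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the dispatching of several task types to clusters of servers, with service rates that depend on both through data locality. Arrivals are Poisson, and servers are activated on demand, so tasks never queue. Each cluster pays a convex cost for its active servers, subject to a Lipschitz condition on the marginal cost. We propose a proximal rule whose auxiliary variable is the population of tasks in service: clusters report weights computed from their current task counts, and dispatchers split traffic in proportion. The rule uses the relative speeds of the clusters, but not the arrival rates, task size distributions or delays.**

**For the discrete stochastic system under a constant load of order $n$, we prove that the long-run cost exceeds the fluid optimum by $O(\log n)$. The bound is explicit, and is the same for all service time distributions with finite mean, all constant feedback delays and all rates of Poisson reporting. A finite-horizon version covers time-varying loads. We also give a two-cluster example where every rule based only on the latest reported numbers of busy servers loses $\Omega(\sqrt n)$.**

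## I. Introduction

When tasks run faster near their data, the cheapest way of carrying a given load is the solution of a convex program. Goldsztajn, Paganini and Ferragut [6] showed how to find it by feedback. They add a proximal term to the cost, which yields continuous laws for load balancing and scheduling, and they prove convergence in a fluid model. Their theorem assumes constant, known arrival rates and instantaneous feedback. Unknown and varying loads, and the discrete system itself, are examined by simulation.

The physical system is harder to control. A task holds its server for a random time, so occupancy reflects past decisions, with a different lag for each task type and cluster. These lags can destabilize natural load balancing even with exponential service times [13]. Moreover, dispatchers act on old information, which causes herding [9]. Feedback gains are usually reduced to match the delays [1], [2], [8], and this requires knowing them.

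Can one fixed rule be nearly optimal in the stochastic system, without knowing the load, the service time distributions or the delays? We show that it can, for Poisson arrivals and on-demand servers, given the relative speeds of the clusters and a Lipschitz bound on marginal costs. If the load is of order $n$, our rule has long-run excess cost $O(\log n)$, against an optimal cost that is typically of order $n$. Neither its gain nor this bound depends on the delays, which may be different for every dispatcher and cluster. The number of reports per unit time need not grow with $n$.

The design starts from the observation that the auxiliary variable of [6] is a moving average of past routing decisions, and so is the number of tasks in service. We use this number as the center of an entropic proximal step. The main technical result is an inequality for infinite-server queues with controlled input, valid for every service time distribution. It shows that a logarithmic correction of the task counts offsets all the noise in the feedback loop.

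Section II presents the model and earlier work. Section III defines the rule and states the main theorem, which is proved in Section IV. Section V treats clusters with a budget of servers and shows what is lost without the proximal term. We conclude in Section VI, and defer two proofs to the Appendix.

## II. Model description and prior work

There are task types $i=1,\dots,M$, each with its own dispatcher, and clusters $j=1,\dots,N$. We write $e=(i,j)$ for a pair such that cluster $j$ can serve type $i$. Every type belongs to some pair, and sums range over pairs only. The system is empty up to time zero.

- *Arrivals.* The types arrive as independent Poisson processes with deterministic rates $\lambda_i(t)$. Each task is dispatched on arrival.
- *Service.* A task dispatched over $e$ at time $u$ holds one server of cluster $j$ during $[u+D,u+D+B)$. The vector $(D,B)$ is drawn independently of everything else, from a law that depends on $e$. Here $D\ge0$ is a transit or setup delay, and $\mathbb E B=1/\mu_e\in(0,\infty)$. There is no queueing, preemption or migration.
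- *Feedback.* Cluster $j$ reports to dispatcher $i$ with a constant delay $d_e\ge0$. It does so continuously, or at the points of a Poisson clock of rate $\rho_e>0$. Any two clocks are identical or independent, and the clocks are independent of the tasks.

Let $X_e(t)$ be the number of tasks in service on pair $e$, and $S_j=\sum_iX_{ij}$ the number of active servers at cluster $j$. Define
$$\mu_i=\min_j\mu_{ij},\qquad \theta_{ij}=\frac{\mu_{ij}}{\mu_i}\ge1,\qquad a_i(t)=\frac{\lambda_i(t)}{\mu_i},\qquad \Theta=\sum_e\theta_e .$$
Thus $\theta_{ij}$ is the speed-up due to data locality, and $a_i$ is the offered load measured in servers of the slowest kind.

We denote the intensity of dispatches over $e$ by $\mu_e\beta_e(t)$, with $\beta_e=0$ for $t<0$. The function $k_e(r)=\mu_e\mathbb P(D\le r<D+B)$ is a probability density; let $A_e$ have this density. Then
$$\sum_j\theta_{ij}\beta_{ij}(t)=a_i(t),\qquad \mathbb EX_e(t)=\mathbb E\beta_e(t-A_e). \tag{1}$$
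In expressions of this kind, the random delay is taken independent of the system.

Suppose the reported quantity is a function $w_e$ of the state just before the report is sent. Let $\hat w_e(t)$ be the last value received, initially that of the empty state. Put $\tau_e=d_e$ for continuous reporting, and $\tau_e=d_e+\mathrm{Exp}(\rho_e)$ for Poisson reporting. The state before time $u$ is independent of the clock from $u$ onwards, so
$$\mathbb Ef(\hat w_e(t))=\mathbb Ef(w_e(t-\tau_e)) \tag{2}$$
whenever either side is defined. We call $R_e=\tau_e+A_e$ the *round trip* of pair $e$. Its mean is finite if $D$ and $B$ have finite variances.

### A. Optimization approach

The system pays at rate $c(S)=\sum_jc_j(S_j)$. Throughout, each $c_j$ is nondecreasing, convex and differentiable, and

$$s\longmapsto s\,c_j'(s)\ \text{ is Lipschitz on }[0,\infty)\text{ with constant }L>0 .$$

Since $c_j'$ is nonnegative and nondecreasing, this gives
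$$0\le c_j'(s)\le L,\qquad s\,|c_j'(s)-c_j'(s')|\le L|s-s'|. \tag{3}$$
A cost with locally Lipschitz derivative, as in [6], satisfies the condition once it is continued linearly beyond some level. The constant $L$ is unchanged by the large-system scaling $n\,c_j(s/n)$.

Our benchmark is the program of [6], written in terms of server counts.

*Problem 1:* Minimize $c(s)$ over $x\ge0$, subject to
$$\sum_j\theta_{ij}x_{ij}=a_i\quad\forall i,\qquad \sum_ix_{ij}=s_j\quad\forall j .$$

Let $(x^*,s^*)$ be a solution and $c^*$ its cost. If the load is constant, (1) and Jensen's inequality show that no dispatching policy has long-run average cost below $c^*$. The *excess cost* of a policy is then
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb Ec(S(t))\,dt-c^* .$$

Introduce the prices and reduced costs
$$p_j^*=c_j'(s_j^*),\qquad \nu_i=\min_j\frac{p_j^*}{\theta_{ij}},\qquad \kappa_{ij}=p_j^*-\nu_i\theta_{ij}.$$
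They all lie in $[0,L]$, and optimality gives $\kappa_ex_e^*=0$. We measure the distance of a state from the optimum by
$$\Gamma=\sum_j\big(c_j'(S_j)-p_j^*\big)(S_j-s_j^*)+\sum_e\kappa_eX_e\ \ge0 .$$
Convexity gives $c(S)-c^*\le\sum_jc_j'(S_j)(S_j-s_j^*)$. Together with (1), this yields
$$c(S)-c^*\le\Gamma+\sum_e\nu_i\theta_e(X_e-\beta_e). \tag{4}$$
For a time-varying load, all these quantities refer to Problem 1 with load $a(t)$.

### B. Prior work

Join-the-Shortest-Queue with MaxWeight scheduling is throughput optimal under data locality [14]. The proximal laws of [6] smooth this policy and add right sizing; their convergence theory is generalized in [5]. Paganini and Goldsztajn [10] use a physical setup queue within a proximal load balancer, in a fluid model. That is the closest precedent for our use of the tasks in service.

For many-server systems, Stolyar and Yudovina [13] showed that routing to the least loaded pool can make the optimal operating point unstable when rates depend on both type and pool. Shadow routing [12] avoids this without knowing the arrival rates, through a central system of virtual queues updated at each arrival. The randomized placement rules of [11] need no such system, but assume exponential service with rates that depend only on the type. Exponential penalty control [7] allows general service times and uses the arrival rates. Blind GB-PANDAS [15] estimates service rates and guarantees throughput optimality.

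With delayed feedback, [1] and [8] prove local stability when gains are small relative to the delays. A recent global result [2] bounds the time-averaged error of a deterministic flow model by a multiple of the step size, again for step sizes that are small in terms of the delays.

If the load never changes, one can of course estimate it and solve Problem 1 once. Our aim is a fixed feedback law that estimates nothing, and that also follows changes of the load.

## III. Proximal dispatching

### A. The rule

In [6], the routing rates minimize a linear cost plus the squared distance to an auxiliary variable, which follows those rates through a first-order filter. By (1), $X_e$ is already a noisy filtered version of $\beta_e$. For exponential service and $D=0$, the filter is of first order.

We therefore center the proximal term at the corrected count $h(X_e)$, where
$$h(x)=1+x+H(x),\qquad H(x)=\sum_{r=1}^x\frac1r,\qquad H(0)=0 .$$
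We use marginal costs as prices, and relative entropy in place of the squared distance. With a parameter $\gamma>0$, dispatcher $i$ faces the following problem.

*Problem 2:* Minimize
$$\sum_j\Big[c_j'(S_j)\beta_{ij}+\gamma\theta_{ij}\Big(\beta_{ij}\log\frac{\beta_{ij}}{h(X_{ij})}-\beta_{ij}\Big)\Big]$$
subject to $\sum_j\theta_{ij}\beta_{ij}=a_i$.

The optimal traffic fractions $\theta_{ij}\beta_{ij}/a_i$ do not depend on $a_i$. They are proportional to
$$w_{ij}=\theta_{ij}\,h(X_{ij})\exp\Big(-\frac{c_j'(S_j)}{\gamma\theta_{ij}}\Big). \tag{5}$$
The rule is that cluster $j$ reports $w_{ij}$, and dispatcher $i$ sends each task to cluster $j$ with probability $\hat w_{ij}/\sum_k\hat w_{ik}$. Equivalently,
$$\beta_{ij}(t)=\frac{a_i(t)\,\hat w_{ij}(t)}{\theta_{ij}\sum_k\hat w_{ik}(t)} . \tag{6}$$

*Remark 1:* A cluster needs only its current task counts, its own cost, its speed-ups and $\gamma$. A dispatcher stores one number per cluster. Even the mean task sizes $1/\mu_i$ are unused.

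### B. Cost guarantees

Fix a horizon $T$, and suppose that $\underline a\le a_i(t)\le n$ on $[0,T]$ for all $i$, where $0<\underline a\le1$ and $n\ge2$. Choose a solution $x^*(t)$ of Problem 1 at each time. Writing $\mathrm{TV}$ for total variation on $[0,T]$, let
$$V=\max_{e=(i,j)}\Big\{\frac{\mathrm{TV}(x_e^*)}{n}+\frac{\mathrm{TV}(\nu_i)}{L}\Big\},\qquad \ell_n=1+\log(1+2n).$$

*Theorem 2:* Let $\gamma\ge3L$ and $V<\infty$. Under the rule (5)–(6), both
$$\int_0^T\big(\mathbb Ec(S(t))-c^*(t)\big)\,dt\qquad\text{and}\qquad\int_0^T\mathbb E\Gamma(t)\,dt$$
are at most
$$3\gamma\Theta\,\ell_n\,T+C\gamma\,n\log\Big(\frac{\Theta n}{\underline a}\Big)(1+V)\sum_e\theta_e\,\mathbb E\min\{R_e,T\}, \tag{7}$$
where $C$ is an absolute constant.

Delays and service time distributions enter only the second term, which accounts for start-up and load changes. For a piecewise constant load with $K$ changes, we may take $V\le2K$. If round trips have finite means and the other parameters are fixed, each change thus adds $O(n\log n)$ to the bound. For constant loads, the second term disappears in the long run.

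*Corollary 3:* Let the load be constant, with $0<a_i\le n$, and let $\gamma\ge3L$.

(a) The excess cost of the rule is at most $3\gamma\Theta\,\ell_n$, for all service time laws, delays and reporting rates allowed in Section II.

(b) Suppose that service times are exponential and $D=0$, with feedback delays and reporting rates still arbitrary. If $h(x)$ is replaced by $x+1$, the excess cost is at most $3\gamma\Theta$.

In general the excess cost cannot vanish. With one type, one cluster, load $n$ and $c(s)=s^2/(2n)$ on $[0,2n]$, the stationary occupancy is Poisson and the excess cost tends to $1/2$. So the dependence on $n$ is optimal in (b), and optimal up to the logarithm in (a).

## IV. Analysis of the feedback loop

For $s\in[0,T]$ and $y>0$, define
$$\varphi_e(s,y)=\theta_e\big(x_e^*(s)\log y-y\big).$$
Up to sign and constants, $\sum_e\varphi_e$ is the relative entropy used in the analysis of mirror descent and proportional response [3], [4]. We follow it through the dispatchers, the clusters and the tasks in service. Since it is a sum over pairs, each term can be shifted in time by its own delay.

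### A. Dispatchers and clusters

Rescale the weights by setting
$$y_e(s,t)=\frac{e^{\nu_i(s)/\gamma}\,w_e(t)}{\theta_e},\qquad \hat y_e(t)=\frac{e^{\nu_i(t)/\gamma}\,\hat w_e(t)}{\theta_e}.$$

*Lemma 4:* For all $t\in[0,T]$,
$$\sum_e\varphi_e(t,\beta_e(t))\ge\sum_e\varphi_e(t,\hat y_e(t)).$$

*Proof:* Fix $i$ and let $W=\sum_j\theta_{ij}\hat y_{ij}$. By (6), $\beta_{ij}=a_i\hat y_{ij}/W$. Since $\sum_j\theta_{ij}x_{ij}^*=\sum_j\theta_{ij}\beta_{ij}=a_i$, the terms of type $i$ on the two sides differ by $a_i\log(a_i/W)-a_i+W\ge0$. ∎

*Lemma 5:* If $\gamma\ge3L$, then, with all quantities evaluated at time $t$,
$$\sum_e\varphi_e(t,y_e(t,t))\ge\sum_e\theta_e\big(x_e^*\log h(X_e)-X_e\big)+\frac{\Gamma}{2\gamma}-\frac32\sum_e\theta_e\big(h(X_e)-X_e\big).$$

*Proof:* Put $p_j=c_j'(S_j)$. Then $y_e=h(X_e)e^{-\xi_e}$, where
$$\xi_e=\frac{p_j}{\gamma\theta_e}-\frac{\nu_i}{\gamma}=\frac{p_j-p_j^*+\kappa_e}{\gamma\theta_e}\in\Big[-\frac13,\frac13\Big].$$
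On this interval, $e^{-\xi}\le3/2$ and $e^{-\xi}\le1-\xi+\frac34\xi^2$. Hence
$$x_e^*\log y_e-y_e\ge x_e^*\log h(X_e)-X_e+\xi_e(X_e-x_e^*)-\tfrac34X_e\xi_e^2-\tfrac32\big(h(X_e)-X_e\big).$$
Multiply by $\theta_e$ and sum. Because $\kappa_ex_e^*=0$,
$$\sum_e\theta_e\xi_e(X_e-x_e^*)=\frac{\Gamma}{\gamma}.$$
Using $\theta_e\ge1$, then (3) and $\kappa_e\le L$, we also have
$$\sum_e\theta_eX_e\xi_e^2\le\frac{2}{\gamma^2}\Big[\sum_jS_j(p_j-p_j^*)^2+\sum_e\kappa_e^2X_e\Big]\le\frac{2L\Gamma}{\gamma^2}\le\frac{2\Gamma}{3\gamma}.$$
The claim follows. ∎

### B. Tasks in service

In a fluid model, $X_e(t)$ is an average of past values of $\beta_e$, and Jensen's inequality bounds $\log X_e(t)$ below by the average of $\log\beta_e$. In the stochastic system there is noise, and the feedback correlates it with $\beta_e$. The next lemma shows that replacing $X_e$ by $h(X_e)$ restores the inequality in expectation.

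Let $m_e(t)=\mathbb E\log\beta_e(t)$ for $t\ge0$, and $m_e(t)=-1$ for $t<0$. This function is bounded on $(-\infty,T]$, by (12) in the Appendix.

*Lemma 6:* For every law of $(D,B)$ and all $t\in[0,T]$,
$$\mathbb E\log h(X_e(t))\ge\mathbb E\,m_e(t-A_e).$$

*Proof:* We drop the index $e$. Since $h(x)\ge x+1$, and $e^z\le1+z+z^2$ on $[0,1]$,
$$h(x)e^{1/h(x)}\le h(x)+1+\frac1{x+1}=h(x+1).$$
That is,
$$\log h(x+1)-\log h(x)\ge\frac1{h(x)} . \tag{8}$$

Fix $t$. Use the filtration in which the clocks are known from the start and each task reveals $(D,B)$ as soon as it has been dispatched. The process $\beta$ is predictable in this filtration.

Let $Z(u)$ count the tasks dispatched over the pair during $[0,u]$ that will be in service at time $t$. Then $Z$ is a counting process with intensity $k(t-u)\beta(u)$, and $Z(t)=X(t)$. Put
$$v(u)=\int_0^uk(t-r)\,dr .$$
The function $u\mapsto v(u)\,\mathbb E\log h(Z(u))$ is absolutely continuous. By (8) and the inequality $z\ge1+\log z$, for almost every $u$ with $v(u)>0$,
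$$\begin{aligned}\frac{d}{du}\Big[v\,\mathbb E\log h(Z)\Big]&\ge k(t-u)\,\mathbb E\Big[\log h(Z)+\frac{v\beta}{h(Z)}\Big]\\&\ge k(t-u)\big[1+\log v(u)+m(u)\big].\end{aligned}$$
The terms in $Z$ have cancelled. Integrating, and using $v'(u)=k(t-u)$, gives
$$v(t)\,\mathbb E\log h(X(t))\ge v(t)\log v(t)+\int_0^tk(t-u)m(u)\,du .$$
Finally, $v(t)\le1$, $\log h\ge0$, and $v(t)\log v(t)\ge v(t)-1=-\mathbb P(A>t)$. This proves the lemma. ∎

### C. Closing the loop

*Proof of Theorem 2:* For $s\in[0,T]$ and $t\le T$, define the deterministic functions
$$\begin{aligned}F_e(s,t)&=\mathbb E\varphi_e(s,y_e(s,t)),\\ G_e(s,t)&=\theta_e\big(x_e^*(s)m_e(t)-\mathbb E\beta_e(t)\big),\\ J_e(s,t)&=L^{-1}\theta_e\nu_i(s)\,\mathbb E\beta_e(t).\end{aligned}$$
A time shift changes their integrals only through boundary effects and the variation of the optimum. Specifically, we show in the Appendix that for $U\in\{F_e,G_e,J_e\}$ and $r\ge0$,
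$$\Big|\int_0^T\big[U(t,t-r)-U(t,t)\big]dt\Big|\le K_e\min\{r,T\}. \tag{9}$$
Here $K_e=C_0\theta_en\log(\Theta n/\underline a)(1+V)$, with $C_0$ absolute. Let $\Delta=\sum_eK_e\,\mathbb E\min\{R_e,T\}$. All integrals below are over $[0,T]$.

Lemma 4, the identity (2) and the bound (9) give
$$\sum_e\int G_e(t,t)\,dt\ge\sum_e\int\mathbb EF_e(t,t-\tau_e)\,dt\ge\sum_e\int F_e(t,t)\,dt-\Delta . \tag{10}$$

Next, $H(x)\le\log(1+2x)$, because $1/r\le\log\frac{2r+1}{2r-1}$. Also $\mathbb EX_e\le n$ by (1). Jensen's inequality therefore gives $\mathbb E[h(X_e)-X_e]\le\ell_n$. Moreover, Lemma 6 and (1) imply
$$\theta_e\,\mathbb E\big[x_e^*(t)\log h(X_e(t))-X_e(t)\big]\ge\mathbb EG_e(t,t-A_e).$$
Inserting these two facts in Lemma 5, and applying (9) again, we get
$$\sum_e\int F_e(t,t)\,dt\ge\sum_e\int G_e(t,t)\,dt-\Delta+\frac1{2\gamma}\int\mathbb E\Gamma\,dt-\frac32\Theta\ell_nT . \tag{11}$$

The integrals of $F_e$ and $G_e$ are finite, and they cancel when we add (10) and (11). Hence
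$$\int\mathbb E\Gamma\,dt\le3\gamma\Theta\ell_nT+4\gamma\Delta .$$

To pass to the cost, use (4). By (1), the expectation of its last term is
$$L\sum_e\big[\mathbb EJ_e(t,t-A_e)-J_e(t,t)\big].$$
By (9), its integral is at most $L\Delta\le\gamma\Delta/3$. This proves (7) for both quantities. ∎

*Proof of Corollary 3:* Take $x^*$ constant, so that $V=0$. Since $R_e$ is finite almost surely, $\mathbb E\min\{R_e,T\}=o(T)$. This gives (a).

For (b), Lemmas 4 and 5 and the bound (9) remain valid with $h(x)=x+1$, and now $h(X_e)-X_e=1$. We only need a substitute for Lemma 6. In the natural filtration, $X_e$ increases at rate $\mu_e\beta_e$ and decreases at rate $\mu_eX_e$. Thus
$$\frac1{\mu_e}\frac{d}{dt}\mathbb EH(X_e)=\mathbb E\frac{\beta_e}{X_e+1}-\mathbb P(X_e>0)\ge\mathbb E\log\frac{\beta_e}{X_e+1}.$$
It follows that $\int\mathbb E\log(X_e+1)\,dt\ge\int m_e\,dt-\ell_n/\mu_e$. By (1), $\int\mathbb EX_e\,dt\le\int\mathbb E\beta_e\,dt$. So (11) holds with $1$ in place of $\ell_n$, up to a term that is bounded in $T$. The rest of the proof is unchanged. ∎

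## V. Implementation

### A. Clusters with a budget of servers

Suppose cluster $j$ keeps $n_j$ servers ready, and tasks beyond that number run on rented servers. We want renting to be rare for any load that fits within the budgets with a margin $m$. For this, run the rule with the artificial costs defined by
$$c_j(0)=0,\qquad c_j'(s)=\min\Big\{1,\frac{(s-n_j+m)^+}{m}\Big\}.$$

*Corollary 7:* Let $1\le m\le n_j\le n$ for all $j$, and take $\gamma=6n/m$. Suppose the load is constant, with $0<a_i\le n$, and that Problem 1 has a feasible point with $s_j\le n_j-m$ for all $j$. Then
$$\limsup_{T\to\infty}\frac1T\int_0^T\sum_j\mathbb P\big(S_j(t)\ge n_j\big)\,dt\le\frac{36\,\Theta\,n\,\ell_n}{m^2}.$$
In the setting of Corollary 3(b), the factor $\ell_n$ can be dropped.

*Proof:* The cost condition holds with $L=2n/m\ge1+n_j/m$, and $c^*=0$. Since $c_j(s)\ge m/2$ for $s\ge n_j$, the claim follows from Corollary 3 and Markov's inequality. ∎

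Thus a margin $m\gg\sqrt{n\log n}$ suffices, and $m\gg\sqrt n$ in the exponential case. The latter is already necessary for one cluster with Poisson occupancy. One setting of the rule covers every load that has this margin.

### B. The need for a proximal term

The factor $h(X_{ij})$ is what distinguishes (5) from rules that look only at how busy the clusters are. We show that, when reports are intermittent, no such rule can have a comparable guarantee.

Take two clusters with $c_j'(s)=\min\{s/n,2\}$. All service times equal $1$, and $D=0$. Type 1 can use only cluster 1 and has load $\alpha n$. Type 2 can use only cluster 2 and has load $(1-\alpha)n$. Type 3 can use both and has load $n$. The parameter $\alpha\in[1/4,3/4]$ is unknown. The clusters report simultaneously and without delay, at the points of a Poisson clock of rate $1$.

An *occupancy rule* sends type 3 tasks to cluster 1 with probability $f(\hat S_1,\hat S_2)$, where $\hat S_j$ is the last reported value of $S_j$. The function $f$ is arbitrary and may depend on $n$, but not on $\alpha$.

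*Proposition 8:* There is an absolute constant $c_0>0$ such that every occupancy rule has excess cost at least $c_0\sqrt n$ for some $\alpha\in[1/4,3/4]$.

The proof is in the Appendix. In this example $L=\Theta=4$, so our rule with $\gamma=12$ has excess cost at most $144\,\ell_n$ for every $\alpha$.

## VI. Conclusions

We have shown that the tasks in service can act as the auxiliary variable of a proximal method. The resulting load balancer has logarithmic excess cost in the stochastic system under any constant load. It needs no tuning to the arrival rates, the service time distributions or the delays, and it follows load changes at a cost controlled by the round-trip times.

The analysis assumes that the speed-ups are known, that servers are available on demand, and that switching them is free. It does not cover systems that queue or drop tasks when a cluster is full, nor feedback delays that depend on the state. We also do not know whether the logarithm in Corollary 3(a) is necessary for a rule that ignores the service time distributions.

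## Appendix

### A. Proof of the shift bound (9)

Suppose that $|U(s,t)|\le b$ and
$$|U(s,t)-U(s',t)|\le b\,|\Phi(s)-\Phi(s')|,$$
where $\Phi$ is nondecreasing and $\Phi(T)-\Phi(0)\le V$. If $r\ge T$, the left side of (9) is at most $2bT$. If $r<T$, a change of variables bounds it by
$$2br+\int_0^{T-r}|U(t+r,t)-U(t,t)|\,dt\le2br+b\int_0^{T-r}\big[\Phi(t+r)-\Phi(t)\big]dt\le b(2+V)r .$$

For pair $e$, let $\Phi(s)$ be the variation of $x_e^*/n$ on $[0,s]$ plus that of $\nu_i/L$. It remains to check both hypotheses with $b$ an absolute multiple of $\theta_en\log(\Theta n/\underline a)$.

We have $x_e^*\le n$, $\beta_e\le n$ and $\nu_i\le L$, which settles $J_e$.

For $F_e$, note that $1\le h(x)\le1+2x$, so $\mathbb Eh(X_e)\le1+2n$. Since $y_e/h(X_e)\in[e^{-1/3},e^{1/3}]$,
$$\mathbb Ey_e\le\tfrac32(1+2n),\qquad \mathbb E|\log y_e|\le\ell_n .$$
These bound $F_e$. They also bound its derivatives with respect to $x_e^*$ and $\nu_i$, which are $\theta_e\mathbb E\log y_e$ and $\theta_e(x_e^*-\mathbb Ey_e)/\gamma$. As $\gamma\ge3L$, both hypotheses follow.

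For $G_e$, equations (5) and (6) give
$$n\ge\beta_e\ge\frac{\underline a\,e^{-1/3}}{\sum_k\hat w_{ik}}.$$
By (2), $\mathbb E\sum_k\hat w_{ik}\le\Theta(1+2n)$. Jensen's inequality then yields
$$\log\frac{\underline a}{\Theta(1+2n)}-\frac13\le m_e(t)\le\log n,\qquad t\in[0,T], \tag{12}$$
and both hypotheses follow again. ∎

### B. Proof of Proposition 8

For every $\alpha$, the optimum is $s^*=(n,n)$. Let $q(t)$ be the routing probability in force at time $t$, and put $z(t)=n(\alpha+q(t)-1)$, so that $|z(t)|\le3n/4$. Let $\Pi_z$ be the law of two independent Poisson variables with means $n+z$ and $n-z$. If the routing probability has been constant for one unit of time, then $S$ has conditional law $\Pi_z$.

Write $g(t)=\mathbb Ec(S(t))-c^*$. For $t\ge1$, the total $S_1(t)+S_2(t)$ has mean $2n$ and is independent of the clock. By Jensen's inequality, the expected cost given the clock is therefore at least $c^*$.

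With probability $e^{-1}$ there is no report in $(t-1,t]$. This event is independent of $z(t-1)$, and on it the conditional expected cost is at least $c^*+z(t-1)^2/n$. Hence
$$g(t)\ge\frac{\mathbb Ez(t-1)^2}{e\,n}.$$

Define
$$\psi_\alpha(z)=n^2\,\mathbb E_{\Pi_z}\big(\alpha+f(S)-1\big)^2 .$$
Let $t\ge2$. With probability $e^{-2}$ there is no report in $(t-2,t-1]$ and exactly one in $(t-1,t]$. The state reported then has conditional law $\Pi_{z(t-2)}$, so
$$\mathbb Ez(t)^2\ge e^{-2}\,\mathbb E\psi_\alpha(z(t-2)).$$
Combining the last two inequalities,
$$g(t-1)+g(t+1)\ge\frac1{e^3n}\min_{|z|\le3n/4}\big\{z^2+\psi_\alpha(z)\big\}.$$

Suppose that the excess cost is at most $\bar g$ for every $\alpha$, and let $b=2e^3\bar g$. Then each $\alpha$ has a point $z_\alpha$ with
$$z_\alpha^2+\psi_\alpha(z_\alpha)\le bn .$$
By Markov's inequality, the set
$$E_\alpha=\big\{S:\ |\alpha+f(S)-1|\le2\sqrt{b/n}\big\}$$
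has probability at least $3/4$ under $\Pi_{z_\alpha}$.

The relative entropy between $\Pi_z$ and $\Pi_{z'}$ is at most $8(z-z')^2/n$. If $|z_\alpha-z_{\alpha'}|\le\sqrt n/5$, Pinsker's inequality shows that the two laws are within $2/5$ in total variation. The sets $E_\alpha$ and $E_{\alpha'}$ must then intersect, which forces $|\alpha-\alpha'|\le4\sqrt{b/n}$.

All the points $z_\alpha$ lie in $[-\sqrt{bn},\sqrt{bn}]$. This interval is covered by at most $1+10\sqrt b$ intervals of length $\sqrt n/5$. So $[1/4,3/4]$ is covered by that many sets of diameter at most $4\sqrt{b/n}$, and
$$\frac12\le4\big(1+10\sqrt b\big)\sqrt{b/n}.$$
Thus $b$, and with it $\bar g$, is at least an absolute multiple of $\sqrt n$. ∎
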